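\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\UA}{\mathrm{UA}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\emb}{\mathrm{emb}}
\newcommand{\dfc}{\mathrm{def}}
\newcommand{\Dir}{\mathrm{Dir}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}
\title{Which uniform attachment graphs remember their seed?\\ A classification of the sparse models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
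We consider growing graphs in which vertex $n$ is joined to $M_n$ uniformly chosen older vertices, where the $M_n$ are independent.
Assuming only a polynomial sparsity condition, we determine exactly when all seeds of the same size remain distinguishable in total variation.
Every sparse model in which $M_n\ge2$ is possible for infinitely many $n$ remembers its seed. This includes random recursive dags and Dubins' graph, and it settles the seed problem for the multi-edge models proposed by Bubeck, Eldan, Mossel and R\'acz.
The exceptions are forests that acquire edges at an intermediate rate. For instance, if vertex $n$ brings one edge with probability $c/\log n$, where $c>0$, and none otherwise, then the seed is remembered if and only if $c\ge1$.
For models with independent edges we show that no subpolynomial upper bound on the edge probabilities guarantees memory, and we find a further transition among dense graphs.
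\end{abstract}

\section{Introduction}\label{sec:intro}

\cite{BEMR} proved that a uniform attachment tree never forgets the tree from which it was started. The first of their open problems asks what happens when each new vertex brings several edges. We study this question when the number of new edges is allowed to be random, to vanish, and to grow with time. In this generality the answer depends on the model, and our aim is to say which models remember and which forget.

\medskip

A \emph{rule} is a sequence of independent random variables $M_n\in\{0,\dots,n-1\}$, $n\ge2$. Let $S$ be a simple graph on $k$ vertices, and put $\UA(k,S)=S$. For $n>k$, we obtain $\UA(n,S)$ by joining a new vertex to a uniformly random set of $M_n$ vertices of $\UA(n-1,S)$. These graphs are observed only up to isomorphism. The seed need not be connected, and it may be random, in which case it is independent of the growth. Following \cite{BEMR}, we put
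\[
\delta(S,T)=\lim_{n\to\infty}\TV\bigl(\UA(n,S),\UA(n,T)\bigr).
\]
The limit exists because a Markov kernel cannot increase total variation distance. We say that a rule \emph{remembers its seed} if, for every $k$, we have $\delta(S,T)>0$ whenever $S$ and $T$ are random $k$-vertex graphs whose isomorphism classes have different laws. For such a rule and deterministic seeds with $|S|\le|T|$, it follows that $\delta(S,T)=0$ only when $\UA(|T|,S)$ is almost surely isomorphic to $T$.

Call a rule \emph{sparse} if there are an integer $d\ge1$ and $\epsilon>0$ such that
\begin{equation}\label{eq:sparse}
\sum_{j>n}\E\bigl[(M_j/j)^d\bigr]=O(n^{-\epsilon}).
\end{equation}
This holds if $M_n\le n^{\gamma}$ for some $\gamma<1$, and also if $\sup_n\E[M_n^{p}]<\infty$ for some $p>1$. Our main theorem classifies all sparse rules, with no regularity assumption in $n$.

\begin{theorem}\label{thm:main}
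Put $a_n=\P(M_n\ge1)$. A sparse rule remembers its seed if and only if at least one of the following conditions holds:
\begin{enumerate}[(i)]
\item $\P(M_n\ge2)>0$ for infinitely many $n$;
\item $\sum_{j\le n}a_j/j\ge\log\log n-O(1)$;
\item $\sum_{j>n}a_j/j=O(n^{-\epsilon})$ for some $\epsilon>0$.
\end{enumerate}
If all three fail, and $k$ is such that $M_n\le1$ almost surely for every $n>k$, then $\delta(S,T)=0$ for all trees $S$ and $T$ on $k$ vertices.
\end{theorem}

The rule $M_n=1$ gives back the theorem of \cite{BEMR}. The following rules also remember their seed:
\begin{itemize}
\item $M_n=\min(m,n-1)$ for any fixed $m$, and the variant in which $m$ targets are drawn with replacement and parallel edges are merged;
\item $M_n=\min(\xi_n,n-1)$, where the $\xi_n$ are i.i.d.\ with a finite moment of some order $p>1$;
\item $M_n=\lfloor n^\gamma\rfloor$ with $0<\gamma<1$;
\item Dubins' graph, in which vertex $n$ is joined to each older vertex independently with probability $\min(\lambda/n,1)$, for every $\lambda>0$.
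\end{itemize}
Conditions (ii) and (iii) show that memory is not monotone in the number of edges. Suppose that $M_n\le1$. The seed is remembered when $a_n=c/\log n$ for large $n$ with $c\ge1$. It is not remembered when $0<c<1$, nor when $a_n=(\log n)^{-2}$. It is remembered again when $a_n=n^{-\gamma}$ with $\gamma>0$.

\medskip

Beyond sparse rules we do not have a complete classification. The next result treats independent edges. Note that Theorem~\ref{thm:main} gives memory when the edge probabilities satisfy $0<p_n\le n^{-\epsilon}$.

\begin{theorem}\label{thm:dense}
Suppose that vertex $n$ is joined to each older vertex independently with probability $p_n$.
\begin{enumerate}[(a)]
\item For every positive sequence $\eta_n\to0$ there is a non-increasing sequence with $0<p_n\le n^{-\eta_n}$ for which $\delta(S,T)=0$ for all seeds $S$ and $T$.
\item If $\sum_n(p_n-p)^2<\infty$ for some $p\in(0,1)$, then $\delta(S,T)=0$ for all seeds $S$ and $T$.
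\item If $p_n$ is non-increasing and $p_n-p_{2n}\ge(\log n)^2/\sqrt n$ for all large $n$, then the rule remembers its seed.
\end{enumerate}
\end{theorem}

In particular, for $p\in(0,1)$ the rule $p_n=\min(p+n^{-\gamma},1)$ remembers its seed when $0<\gamma<1/2$ and forgets every seed when $\gamma>1/2$.

\subsection{Our approach and comparison with the case of trees}\label{sec:approach}

The statistics of \cite{BEMR} record the sizes of the pieces into which a few edges cut the tree. If the seed is connected and every vertex brings two edges, then no new edge is a bridge, and these statistics are no longer available. We use instead the number of copies of a fixed graph $\Gamma$. In a sparse model a sufficiently dense $\Gamma$ has finitely many copies in expectation over the whole infinite process. We show that it is enough to find one such $\Gamma$ whose expected count differs for the two seeds. No variance estimate is needed.

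\medskip

Some subgraph count certainly differs at time $k$. However, the graph in question is usually too thin to have a finite count at time infinity. When we extend it to a denser graph $\Gamma$, the seed contributes to the expectation through many subgraphs of $\Gamma$, with both signs, and the main work is to exclude cancellation. We isolate the terms in which every added vertex has the largest possible degree. A count of sign changes then excludes cancellation between subgraphs of different sizes. When $M_n$ is bounded, cancellation between subgraphs of the same size needs a further idea. If each new vertex has $D$ edges, and $D-1$ of them go to a fixed set of hubs, then the remaining edges grow as in a uniform attachment tree. This reduces the problem to a version of the tree theorem for signed combinations of vertex-weighted seeds, which we prove.

\medskip

The exceptional rules have a simple explanation. When (i)--(iii) all fail, the component of the seed is overtaken in size by infinitely many younger components. Whenever two components have equal size their histories can be exchanged, and this erases the shape of the seed. Under (ii) or (iii), only finitely many vertices found very large families, and the seed can be detected through these.

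\subsection{Further related work}\label{sec:related}

The seed problem goes back to \cite{BMR}. It was solved for linear preferential attachment trees by \cite{CDKM} and for affine ones by \cite{MM}. The problem of locating the seed in a uniform attachment tree is treated by \cite{LP} and \cite{DR}. For graphs with cycles, the closest work that we know of is \cite{BCL}. It locates the first vertex in random recursive dags, in a uniform Cooper--Frieze model, and in Dubins' graph with $\lambda>1$, by looking for double cycles. The use of subgraphs with finite expected count comes from that paper, which does not compare different seeds.

\medskip

Our class of rules is Construction~2.1 of \cite{JS}, who study its dense graph limits. \cite{BD} ask when rules with deterministic $M_n$ generate the Rado graph. \cite{Gr} studies tail $\sigma$-fields of growing graphs, and shows in particular that the tail is trivial for the randomly relabeled Erd\H{o}s--R\'enyi chain. For forests with constant $a_n$, the competition between components is studied by \cite{Zh}.

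\medskip

\cite{RS} consider two graphs that grow together until a time $t_\star$ and independently afterwards. Their Theorem~1.1 says that this pair stays at positive total variation distance from an independent pair, provided that two possible values of the graph at time $t_\star$ are at positive distance $\delta$. They ask for more models in which this hypothesis can be verified. It holds for every rule that remembers its seed, unless the graph at time $t_\star$ is deterministic up to isomorphism.

\section{Subgraph counts and exchangeable events: simple examples}\label{sec:examples}

This section introduces the two tools used throughout, applies them to a path and a star, and then proves Theorem~\ref{thm:dense}.

\subsection{Preliminary facts}\label{sec:prelim}

Label the vertices by arrival time, with the seed occupying $[k]=\{1,\dots,k\}$. Let $R$ be the graph on $\N$ formed by the edges added after time $k$. Its law does not depend on the seed and is invariant under permutations of $[k]$. Let $G=S\cup R$, let $G_n$ be its restriction to $[n]$, and let $\P_S$ be the law of $G$.

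A \emph{signed seed} is a real function $\mu$ on the isomorphism classes of $k$-vertex graphs. Fixing one labeling of each class, put $\P_\mu=\sum_S\mu(S)\P_S$, and write $\E_\mu$ for the integral against $\P_\mu$. Let $\mu_n$ be the signed law of the isomorphism class of $G_n$, let $\|\mu_n\|$ be its $\ell^1$ norm, and put
\[
\|\mu\|_*=\lim_{n\to\infty}\|\mu_n\|=\inf_{n\ge k}\|\mu_n\|.
\]
If $\mu$ is the difference of the laws of $S$ and $T$, then $\|\mu\|_*=2\delta(S,T)$. Also $\|\mu\|_*\ge|\sum_S\mu(S)|$. Hence a rule remembers its seed if and only if $\|\mu\|_*>0$ for all $\mu\ne0$.

Let $\cE_n$ be the $\sigma$-field of events invariant under all permutations of $[n]$, and let $\cE=\bigcap_n\cE_n$. We call $\cE$-measurable events and random variables \emph{exchangeable}.

\begin{fact}\label{fact:exch}
The quantity $\|\mu\|_*$ is the total variation norm of the restriction of $\P_\mu$ to $\cE$. In particular, $\|\mu\|_*>0$ if $\E_\mu[X]\ne0$ for some exchangeable $X$ that is integrable under every $\P_S$.
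\end{fact}

Let $\emb(\Gamma,H)$ be the number of injective homomorphisms from $\Gamma$ to $H$, with $\emb(\emptyset,H)=1$, and put
\[
f_n(\Gamma)=\E_\mu[\emb(\Gamma,G_n)].
\]
Let $q_n(j)$ be the probability that vertex $n$ is joined to $j$ specified older vertices, with $q_n(j)=0$ for $j\ge n$. It is non-increasing in $j$ and at most $\E[(2M_n/n)^j]$, and it is positive exactly when $\P(M_n\ge j)>0$. Sorting embeddings by the vertex, if any, that is sent to $n$ gives
\begin{equation}\label{eq:rec}
f_n(\Gamma)=f_{n-1}(\Gamma)+\sum_{v\in\Gamma}q_n(\deg v)\,f_{n-1}(\Gamma-v),\qquad n>k.
\end{equation}

\begin{fact}\label{fact:finite}
Let $\mu\ne0$. Then $f_k(F)\ne0$ for some graph $F$, and under every rule $\mu_n\ne0$ for all $n\ge k$.
\end{fact}

Both facts are proved in Appendix~\ref{app:facts}. Since $\|\mu_n\|_*=\|\mu\|_*$, Fact~\ref{fact:finite} allows us to take $k$ as large as we like when proving that a rule remembers its seed.

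\subsection{A simple example}\label{sec:ex}

Let $M_n=2$ for $n\ge3$, and write $q_n=q_n(2)=1/\binom{n-1}{2}$. Let $\mu$ give mass $1$ to the star on four vertices and mass $-1$ to the path on four vertices. These seeds have the same number of edges, so by~\eqref{eq:rec} the function $f_n$ vanishes on graphs with at most two vertices. The three-vertex path $P_3$ has six embeddings in the star and four in the path, and thus $f_n(P_3)=2$ for all $n$. This alone is not enough, because $G$ contains infinitely many copies of $P_3$.

Now apply~\eqref{eq:rec} to the cycle $C_4$ and then to $K_{2,3}$. Since $q_n(3)=0$, we get
\[
f_n(C_4)=8\sum_{5\le s\le n}q_s,\qquad f_n(K_{2,3})=24\sum_{5\le s<t\le n}q_sq_t .
\]
The second quantity has a positive limit. The variable $\emb(K_{2,3},G)$ is integrable by Lemma~\ref{lem:rare}(b) below, so Fact~\ref{fact:exch} shows that the two seeds are distinguishable. Here all contributions have the same sign. Sections~\ref{sec:recurrence} and~\ref{sec:rare} deal with the general case, where they do not.

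\subsection{Independent edges: a proof of Theorem~\ref{thm:dense}}\label{sec:dense}

\begin{proof}[Proof of (a)]
Let $r(N)=\min\{1/2,\ \min_{n\le N}n^{-\eta_n}\}$. This sequence is non-increasing and equals $N^{-o(1)}$. We choose $1=N_0<N_1<\cdots$ and put $p_n=r(N_{j})$ for $N_{j-1}<n\le N_{j}$.

Write $K=N_{j-1}$, $N=N_j$ and $r=r(N)$. Given $G_K=H$, a uniform relabeling of $G_N$ is the Erd\H{o}s--R\'enyi graph $G(N,r)$ with an induced copy of $H$ planted along a uniformly random injection $\varphi:[K]\to[N]$. Its density $L$ with respect to $G(N,r)$ is the average of the densities $L_\varphi$ for fixed $\varphi$, and $L_\varphi\le r^{-K^2}$. Under $G(N,r)$, the expectation of $L_\varphi L_\psi$ is $1$ if the two images are disjoint, and at most $r^{-K^2}$ otherwise. Therefore
\[
\E[(L-1)^2]\le K^2N^{-1}r(N)^{-K^2}.
\]
Choose $N_j$ so large that this is at most $j^{-2}$. For every seed $S$ with at most $N_{j-1}$ vertices, $\UA(N_j,S)$ is then within total variation distance $1/j$ of the unlabeled graph $G(N_j,r(N_j))$.
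\end{proof}

\begin{proof}[Proof of (b)]
By first growing both seeds to a common size, we may assume that they have $k$ vertices and that the $p_n$, $n>k$, are bounded away from $0$ and $1$. Let $\Q$ be the product measure under which pairs meeting $[k]$ are edges with probability $p$, while all other pairs follow the rule.

For $t\ge1$, let $B_t=\{tk+1,\dots,tk+k\}$, and let $\pi_t$ exchange $i$ and $tk+i$ for each $i\in[k]$. The parameters of $\Q$ and of its image under $\pi_t$ differ only on pairs meeting $[k]\cup B_t$, and the sum of the squared differences is at most
\[
4\sum_{n\in B_t}n(p_n-p)^2+4k\sum_{n>tk}(p_n-p)^2 .
\]
The second term tends to $0$. The first, divided by $t$, is summable, so it tends to $0$ along a subsequence. By the Hellinger bound for product measures, the total variation distance between $\Q$ and its image tends to $0$ along this subsequence.

Let $A$ be exchangeable, and let $B$ be an event depending on finitely many pairs that meet $[k]$. The event $\pi_tB$ depends only on pairs meeting $B_t$, so it is asymptotically independent of $A$. Along the subsequence,
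\[
\Q(A\cap B)=\Q(A\cap\pi_tB)+o(1)=\Q(A)\Q(B)+o(1).
\]
Thus $A$ is independent under $\Q$ of the pairs meeting $[k]$. By the theorem of \cite{Kak} on product measures, square summability implies that $\P_S$ has a density with respect to $\Q$, and this density depends only on those pairs. So $\P_S(A)=\Q(A)$ for every $S$, and Fact~\ref{fact:exch} finishes the proof.
\end{proof}

\begin{proof}[Proof of (c)]
Let $\mu\ne0$, and let $F$ have the fewest vertices among graphs with $f_k(F)\ne0$. We shall count copies of $F$ in a set of bounded size that, with high probability, does not depend on the edges of the seed.

Fix a large $i$, let $J>i$, and let $n=4^J$. For each $j\in(i,J]$, give each vertex the mark $j$ with probability $j^{-2}$, independently. Also choose a uniform ordering of $[n]$ to break ties. Put $W_J=[n]$. Given $W_j$, let $B_j$ be the set of its vertices with mark $j$. The \emph{score} of $v\in W_j\setminus B_j$ is its number of neighbors in $B_j$. Let $W_{j-1}$ consist of the $4^{j-1}$ vertices of $W_j\setminus B_j$ with the highest scores, or of all of them if there are fewer. Put
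\[
X=\emb(F,G[W_i])\le4^{ik}.
\]
The average of $X$ over the marks and the ordering depends only on the isomorphism class of $G_n$. Hence $\|\mu_n\|\ge4^{-ik}|\E_\mu[X]|$.

Run the same procedure on $R$ to obtain sets $W'_j$ and $B'_j$. Let $V_j$ be the set of vertices $v\le4^j/2$ with no mark larger than $j$, and let $E_j=\{V_j\subseteq W'_j\}$. The event $E_J$ always holds. We claim that, for $i$ large,
\begin{equation}\label{eq:peel}
\P(E_j\setminus E_{j-1})\le e^{-cj^2},\qquad i<j\le J,
\end{equation}
where $c$ denotes a positive constant independent of $i$, $j$ and $J$.

Write $N=4^{j-1}$ and recall that $\prod_{l\ge2}(1-l^{-2})=1/2$. By Chernoff's bound, outside an event of probability $2e^{-cN/j^2}$ we have $|B'_j|\le8N/j^2$, and at least $N/(8j^2)$ vertices of $(k,N/2]$ have largest mark $j$. On $E_j$ these vertices lie in $B'_j$. Condition on the marks, the ordering, and all pairs examined at earlier stages. Each of those pairs has a discarded endpoint, so the pairs inside $W'_j$ keep their original product law. If $v\le N/2$ and $v'>N$ belong to $W'_j\setminus B'_j$, then by monotonicity of $(p_n)$ the mean score of $v$ exceeds that of $v'$ by at least
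\[
\frac{N}{8j^2}(p_{N/2}-p_N)-k\ge c\sqrt N .
\]
By Hoeffding's inequality and a union bound over $4^j$ vertices, all such $v$ outscore all such $v'$ except with probability $e^{-cj^2}$. In that case a vertex of $V_{j-1}$ can be outranked only by vertices of $[N]$, so it is retained. This proves~\eqref{eq:peel}.

Let $E=\bigcap_{j=i}^JE_j$, so that $\P(E^c)=O(e^{-ci^2})$. On $E$, every seed vertex in $W'_j\setminus B'_j$ belongs to $V_{j-1}$ and is retained. Restoring the seed edges raises the scores of these vertices only. By induction, $W_i=W'_i$ on $E$ for every seed.

Put $X'=\emb(F,G[W'_i])$, and sort the embeddings by the set $A$ of vertices sent into $[k]$. The pair $(R,W'_i)$ does not depend on the seed, and its law is invariant under permutations of $[k]$. So the contribution of $A$ to $\E_\mu[X']$ is a multiple of $f_k(F[A])$, which is zero unless $A=V(F)$. We obtain
\[
\E_\mu[X']=f_k(F)\,\P\bigl(\{1,\dots,|F|\}\subseteq W'_i\bigr),
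\]
and consequently
\[
|\E_\mu[X]|\ge|f_k(F)|\bigl(2^{-k}-\P(E^c)\bigr)-\|\mu\|\,4^{ik}\,\P(E^c).
\]
For a large fixed $i$ this is bounded away from zero uniformly in $J$. Hence $\|\mu\|_*>0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\textbf{Notation.} We write $|\Gamma|$ and $e(\Gamma)$ for the numbers of vertices and edges of $\Gamma$. Functions of graphs are understood to be invariant under isomorphism. We put $x^{(\ell)}=x(x+1)\cdots(x+\ell-1)$. The sum of the coordinates of a nonnegative vector $y$ is $|y|$, and $\Dir(\bs)$ is the Dirichlet distribution with parameter $\bs$.

\subsection{The three regimes}\label{sec:regimes}

A \emph{weighted} graph has a nonnegative integer on each vertex, and isomorphisms must preserve these weights. When a weighted seed grows, all new vertices receive weight $0$. Signed weighted seeds are finitely supported, and Fact~\ref{fact:exch} holds for them with the same proof.

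\begin{proposition}\label{prop:forest}
Suppose that $M_n\le1$ for $n>k$, that $a_n>0$ infinitely often, and that (ii) or (iii) holds. Then $\|\mu\|_*>0$ for every nonzero signed weighted seed $\mu$ on $k$ vertices.
\end{proposition}

\begin{proposition}\label{prop:forget}
Suppose that $M_n\le1$ for $n>k$ and that both (ii) and (iii) fail. Then $\P_S$ and $\P_T$ agree on $\cE$ for all trees $S$ and $T$ on $k$ vertices.
\end{proposition}

Call a finite graph $\Gamma$ \emph{rare} if $\E_S[\emb(\Gamma,G)]<\infty$ for every $k$-vertex seed $S$.

\begin{proposition}\label{prop:graph}
Suppose that the rule is sparse and satisfies (i). For every signed seed $\mu\ne0$ there is a rare graph $\Gamma$ such that $\E_\mu[\emb(\Gamma,G)]\ne0$.
\end{proposition}

Theorem~\ref{thm:main} follows quickly from these propositions, whose proofs occupy the rest of the section.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
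If (i) holds, combine Proposition~\ref{prop:graph} with Fact~\ref{fact:exch}. Suppose that (i) fails and that (ii) or (iii) holds. By Fact~\ref{fact:finite} we may enlarge $k$ so that $M_n\le1$ for $n>k$. If $a_n>0$ infinitely often, Proposition~\ref{prop:forest} applies. Otherwise we enlarge $k$ until only isolated vertices are added, and then $\|\mu\|_*=\|\mu\|$.

If all three conditions fail, Proposition~\ref{prop:forget} and Fact~\ref{fact:exch} give the last assertion of the theorem. A large path and a star of the same size then show that the rule does not remember its seed.
\end{proof}

\subsection{Moment estimates}\label{sec:moments}

In Sections~\ref{sec:moments}--\ref{sec:swap} we assume that $M_n\le1$ for $n>k$. Then $R$ is a forest, each component of which contains at most one seed vertex. The older neighbor of a vertex in $R$, if there is one, is its \emph{parent}. Put
\[
b_n=\frac{a_n}{n-1},\qquad \Pi_n=\prod_{t=k+1}^n(1+b_t),
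\]
so that $\log\Pi_n=\sum_{t\le n}a_t/t+O(1)$. Condition (ii) says that $\Pi_n\ge c\log n$ for some $c>0$.

We speak of the \emph{divergent} case if $\Pi_n\to\infty$, and of the \emph{convergent} case otherwise. The \emph{mass} of a set $C\subseteq\N$ is $\limsup_n|C\cap[n]|/\Pi_n$ in the divergent case and $|C|$ in the convergent case. It is unchanged by permutations of finite support. Let $Y_i$ be the mass of the set consisting of $i$ and its descendants.

Fix $i\ge k$ and a set of $\sigma$ vertices in $[i]$. Its \emph{family} consists of these vertices and all that descend from them through edges added after time $i$. Let $Z_n$ be the size of the family at time $n$. Given the past, $Z_n=Z_{n-1}+1$ with probability $b_nZ_{n-1}$. Since $x\bigl((x+1)^{(\ell)}-x^{(\ell)}\bigr)=\ell x^{(\ell)}$, we get
\begin{equation}\label{eq:mom}
\E\bigl[Z_n^{(\ell)}\bigr]=\sigma^{(\ell)}\prod_{t=i+1}^n(1+\ell b_t)\le\sigma^{(\ell)}(\Pi_n/\Pi_i)^\ell .
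\end{equation}
Thus $Z_n/\Pi_n$ is a martingale bounded in every $L^\ell$. In particular the mass of a family is a finite limit.

Split the initial set into parts of sizes $\bs=(s_1,\dots,s_j)$. Conditionally on the whole process $(Z_n)$, the sizes of their families form a P\'olya urn started from $\bs$, with one draw for each jump of $Z$. As the number of draws tends to infinity, the proportions converge to a vector with law $\Dir(\bs)$. When $i=k$, we write $Y_\bs$ for the vector of masses of these $j$ families.

Finally, let $L(y)$ be the number of $i>k$ with $Y_i\ge y$.

\begin{lemma}\label{lem:heavy}
Under the hypotheses of Proposition~\ref{prop:forest}, for all $\eta>0$ and $p\ge1$ there is $x>0$ such that $\P(Y_1>x)>0$ and $\E[L(\eta x)^p]<\infty$.
\end{lemma}

\begin{proof}
By Minkowski's inequality, the moment is finite if $\sum_i\P(Y_i\ge\eta x)^{1/p}<\infty$.

Assume (iii). The first $r$ descendants of $i$ arrive at given times $t_1<\dots<t_r$ with probability at most $r!\,b_{t_1}\cdots b_{t_r}$. Therefore
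\[
\P(Y_i>r)\le\Bigl(\sum_{t>i}b_t\Bigr)^r=O(i^{-\epsilon r}),
\]
and the series converges for large $x$. Also $Y_1$ is unbounded, because $a_n>0$ infinitely often.

Assume (ii). By~\eqref{eq:mom} we have $\E[(\Pi_iY_i)^\ell]\le\ell!$, whence $\P(Y_i\ge y)\le2e^{-y\Pi_i/2}$. Again the series converges for large $x$. If $\inf_m\Pi_m/m>0$, then it converges for every $x>0$, and $x=1/2$ works because $\E[Y_1]=1$.

It remains to show that $Y_1$ is unbounded when $\inf_m\Pi_m/m=0$. Let $\alpha_n$ be the number of $t\in(k,n]$ with $a_t>0$. For $n\ge m\ge k$,
\[
\frac{\Pi_n}{\Pi_m}\le\prod_{s=0}^{\alpha_n-1}\Bigl(1+\frac1{m+s}\Bigr)=1+\frac{\alpha_n}{m}.
\]
So $\alpha_n/\Pi_n\ge m/\Pi_m-m/\Pi_n$, and it follows that $\alpha_n/\Pi_n\to\infty$. With positive probability all these $\alpha_n$ vertices attach to vertex $1$. On that event the conditional mean of $Y_1$ is at least $\alpha_n/\Pi_n$.
\end{proof}

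The next lemma says that the laws of the vectors $Y_\bs$ are linearly independent, even after restriction to a region that few vertices reach.

\begin{lemma}\label{lem:test}
Assume the hypotheses of Proposition~\ref{prop:forest}. Let $j\ge1$, and let $c(\bs)$ be real numbers, not all zero, indexed by the vectors $\bs$ of $j$ positive integers with $|\bs|\le k$. There are $y_0>0$ with $\E[L(y_0)^j]<\infty$ and a bounded measurable function $\Psi$ on $[0,\infty]^j$, vanishing unless all coordinates are at least $y_0$, such that
\[
\sum_\bs c(\bs)\,\E[\Psi(Y_\bs)]\ne0 .
\]
\end{lemma}

\begin{proof}
Let $\sigma$ be the largest value of $|\bs|$ with $c(\bs)\ne0$. The densities of $\Dir(\bs)$ with $|\bs|=\sigma$ are multiples of distinct monomials of the same degree, so they are linearly independent on the open simplex. Choose $\eta>0$ and a continuous function $\psi$ on the simplex, vanishing when some coordinate is below $\eta$, such that
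\[
I=\sum_{|\bs|=\sigma}c(\bs)\int\psi\,d\Dir(\bs)\ne0 .
\]
Take $x$ from Lemma~\ref{lem:heavy} with $p=j$, and put $y_0=\eta x$. Let $w_\ell(t)=t^\ell$ in the divergent case and $w_\ell(t)=t^{(\ell)}$ in the convergent case. By~\eqref{eq:mom}, $\E[w_\ell(|Y_\bs|)]=|\bs|^{(\ell)}\kappa_\ell$, where $\kappa_\ell\in(0,\infty)$ does not depend on $\bs$. Define
\[
\Psi_\ell(y)=\frac{w_\ell(|y|)}{\sigma^{(\ell)}\kappa_\ell}\,\one_{\{|y|>x\}}\,\psi(y/|y|).
\]
If $|\bs|<\sigma$, then $\E[\Psi_\ell(Y_\bs)]\to0$ as $\ell\to\infty$, since $|\bs|^{(\ell)}/\sigma^{(\ell)}\to0$.

Suppose that $|\bs|=\sigma$, and reweight the probability measure by $w_\ell(|Y_\bs|)/(\sigma^{(\ell)}\kappa_\ell)$. Since $w_\ell(t)/w_\ell(t')\to0$ for $t<t'$, under the new measure $|Y_\bs|$ tends in probability to its essential supremum. This supremum exceeds $x$, and it is infinite in the convergent case. The reweighting does not change the conditional law of $Y_\bs/|Y_\bs|$ given $|Y_\bs|$. In the divergent case that law is $\Dir(\bs)$ whenever $|Y_\bs|>0$. In the convergent case it tends to $\Dir(\bs)$ as $|Y_\bs|\to\infty$. In both cases $\E[\Psi_\ell(Y_\bs)]\to\int\psi\,d\Dir(\bs)$.

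Hence $\sum_\bs c(\bs)\E[\Psi_\ell(Y_\bs)]\to I$. Fix a large $\ell$. By dominated convergence, $\Psi=\Psi_\ell\one_{\{|y|\le K\}}$ works for large $K$.
\end{proof}

\subsection{Cell systems}\label{sec:cells}

A \emph{cell system} in a weighted graph is a tuple $(C_1,\dots,C_j)$ of disjoint nonempty vertex sets, each inducing a connected graph, such that no edge leaves their union. Its \emph{type} is the symmetric matrix $\tau$ in which $\tau_{uv}$, for $u\ne v$, is the number of edges between $C_u$ and $C_v$, and $\tau_{uu}$ is the total weight of $C_u$. For a seed $S$, let $N_S(\tau,\bs)$ be the number of cell systems in $S$ with type $\tau$ and cell sizes $\bs$.

\begin{proof}[Proof of Proposition~\ref{prop:forest}]
We may assume that $\sum_S\mu(S)=0$. Put $c(\tau,\bs)=\sum_S\mu(S)N_S(\tau,\bs)$. The type of a system of $k$ singletons describes the whole weighted seed, so these numbers are not all zero. Among the types $\tau$ with $c(\tau,\cdot)\ne0$, choose one with the fewest cells, say $j$, and subject to that with the smallest sum of entries. The empty system gives $\sum_S\mu(S)=0$, so $j\ge1$. Apply Lemma~\ref{lem:test} to $c(\tau,\cdot)$, and define
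\[
X=\sum_{(C_1,\dots,C_j)}\Psi\bigl(\mathrm{mass}(C_1),\dots,\mathrm{mass}(C_j)\bigr),
\]
where the sum is over the cell systems of type $\tau$ in $G$. Such a system is determined by the finitely many edges between its cells and one vertex from each cell, so the sum is countable. We set $X=0$ if it does not converge absolutely. Then $X$ is measurable and exchangeable.

Given disjoint nonempty sets $C_1,\dots,C_j\subseteq\N$, put $A_u=C_u\cap[k]$ and $J=\{u:A_u\ne\emptyset\}$. Let $R^+$ be $R$ together with a complete graph on each $A_u$, with all weights zero. A path in $G$ between two seed vertices uses only seed edges. It follows that $(C_u)$ is a cell system in $G$ if and only if
\begin{enumerate}[(1)]
\item $(A_u)_{u\in J}$ is a cell system in $S$, and
\item $(C_u)$ is a cell system in $R^+$.
\end{enumerate}
The type in $G$ is the sum of the type $\tau'$ in (1), padded with zeros, and the type in (2).

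Fix the sets $A_u$. A system satisfying (2) is determined by the vertices $i_u=\min C_u$ for $u\notin J$. Indeed, every other vertex outside the seed lies in the same cell as its parent, and it lies in no cell if it has no parent or its parent is in no cell. Moreover $Y_{i_u}\ge\mathrm{mass}(C_u)$. So at most $(1+L(y_0))^j$ of these systems give a nonzero value of $\Psi$. In particular $X$ is integrable.

The expected sum of $\Psi$ over the systems that satisfy (2), have the given traces $A_u$, and have type $\tau-\tau'$ in $R^+$, does not involve $S$. By the symmetry of $R$, it depends on the $A_u$ only through $J$ and their sizes $\bs$. Call it $\theta(J,\tau',\bs)$. Then
\[
\E_\mu[X]=\sum_{J,\tau',\bs}c(\tau',\bs)\,\theta(J,\tau',\bs),
\]
where $\tau'\le\tau$ entrywise. By the choice of $\tau$, only the terms with $J=[j]$ and $\tau'=\tau$ survive. For these, no edge of $R$ joins two cells, so each $C_u$ is the family of $A_u$. Therefore
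\[
\E_\mu[X]=\sum_\bs c(\tau,\bs)\,\E[\Psi(Y_\bs)]\ne0,
\]
and Fact~\ref{fact:exch} completes the proof.
\end{proof}

\subsection{Exchanging components}\label{sec:swap}

\begin{lemma}\label{lem:overtake}
If (ii) and (iii) fail, then the masses of the components of $R$ are almost surely unbounded.
\end{lemma}

\begin{proof}
In the divergent case, the failure of (ii) means that $\liminf_n\Pi_n/\log n=0$. Consider the families of the $n$ vertices present at time $n$, and let $T_n$ be their total mass. By~\eqref{eq:mom},
\[
\E[T_n]=n/\Pi_n,\qquad\E[T_n^2]\le n(n+1)/\Pi_n^2,
\]
so $T_n\Pi_n/n\to1$ in probability. Given $T_n>0$, the proportions have law $\Dir(1,\dots,1)$, and the largest exceeds $(\log n)/(2n)$ with probability tending to $1$. So, with probability tending to $1$, some component has mass at least $(\log n)/(4\Pi_n)$. This bound tends to infinity along a subsequence.

In the convergent case, fix $r\ge1$. Since (iii) fails, $\sum_{t>n}b_t\ge n^{-1/(2r)}$ for infinitely many $n$. Along such $n$, the number of later vertices with a parent in $[n]$ is a sum of independent indicators with mean at least $n^{1-1/(2r)}$. It exceeds half of this value with probability tending to $1$. Given these vertices, their parents are independent and uniform in $[n]$. The numbers of children therefore dominate, with probability tending to $1$, a collection of $n$ independent Poisson variables of mean $n^{-1/(2r)}/4$. Each of these is at least $r$ with probability of order $n^{-1/2}$. So almost surely some vertex has at least $r$ children.
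\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:forget}]
Take as seed a uniform random recursive tree on $[k]$. Let $\cP_n$ be the partition of $[n]$ into the components of $G_n$. The probability of a possible value of $G_n$ depends only on which vertices have no older neighbor. Hence, given $\cP_n$, the components are independent uniform recursive trees on their vertex sets. The \emph{germ} of a component with at least $k$ vertices is the tree on its $k$ oldest vertices, relabeled increasingly by $[k]$.

Fix $t\ge k$. Every component has finite mass, so by Lemma~\ref{lem:overtake} some component born after time $t$ eventually becomes larger than that of the seed. The difference of their sizes changes by at most one at each step. Thus there is a first time $\rho<\infty$ at which a component born after time $t$ has the same size as that of the seed. Let $C$ be the oldest such component. The event $\{\rho=n\}$, and on it the vertex set of $C$, are determined by $\cP_n$.

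Let $\pi$ exchange the vertex sets of these two components at time $\rho$, in increasing order, and fix all other vertices. It preserves $\cP_\rho$ and the conditional law of $G_\rho$. Later vertices attach uniformly, so $\pi G$ has the same law as $G$. Since $\pi$ exchanges the two germs, for every exchangeable event $A$ and every recursive tree $S$ on $[k]$ we have
\[
\P(A,\ G_k=S)=\P(A,\ \text{the germ of $C$ is }S).
\]
The germ of $C$ is uniform and independent of $G_t$, because $C$ does not meet $[t]$. As $t\to\infty$, the event $A$ is approximated by events depending on $G_t$. So the right side tends to $\P(A)\P(G_k=S)$, and $\P_S(A)=\P(A)$. Every tree is isomorphic to a recursive tree, which finishes the proof.
\end{proof}

\subsection{Recurrence relation}\label{sec:recurrence}

We turn to Proposition~\ref{prop:graph}. Let
\[
D=\sup\{j:\P(M_n\ge j)>0\text{ for infinitely many }n\}\in\{2,3,\dots,\infty\}.
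\]
If $D<\infty$, we use Fact~\ref{fact:finite} to enlarge $k$ so that $k\ge D$ and $M_n\le D$ for $n>k$. A graph that is rare for the larger $k$ is also rare for the original one. Put $D_N=\min(D,N-1)$, and define the \emph{deficit} of a graph by
\[
\dfc(\Gamma)=\sum_{i=1}^{|\Gamma|}D_i-e(\Gamma).
\]
When $D=\infty$ this is the number of non-edges. For a function $g$ on graphs with $N-1$ vertices, define a function on graphs with $N$ vertices by
\[
(Ug)(\Gamma)=\sum_{v:\ \deg v=D_N}g(\Gamma-v).
\]
Each graph $\Gamma-v$ in this sum has the same deficit as $\Gamma$.

The operator $U$ is injective. This is clear for $N=1$. For $N\ge2$, give each labeled graph $F$ on $[N-1]$ the signed mass $g(F)$, add a vertex with $D_N$ uniformly chosen neighbors, and relabel uniformly. The resulting mass of $\Gamma$ is
\begin{equation}\label{eq:Ulaw}
(Ug)(\Gamma)\Big/\Bigl(N\tbinom{N-1}{D_N}\Bigr),
\end{equation}
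and Fact~\ref{fact:finite} applies.

We need two more lemmas. The first is proved in Appendix~\ref{app:seq} and the second in Section~\ref{sec:rare}.

\begin{lemma}\label{lem:seq}
For each $N\ge1$, let $(r_{N,n})_{n>k}$ be a nonnegative sequence with infinitely many positive terms. Let $(x_N(n))_{n\ge k}$, $N\ge0$, be real sequences such that $x_0$ is constant and
\[
x_N(n)=x_N(n-1)+r_{N,n}\,x_{N-1}(n-1),\qquad N\ge1,\ n>k.
\]
Suppose that the initial values $x_N(k)$ are not all zero, but vanish for $N>k$. Then $x_N(n)\to0$ as $n\to\infty$ for only finitely many $N$.
\end{lemma}

\begin{lemma}\label{lem:extend}
Fix an integer $c_0$. For all large $N$ the following holds. If $g$ is any nonzero function on $k$-vertex graphs, supported on graphs of deficit $c_0$, then $U^{N-k}g$ is nonzero at some rare graph.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:graph}]
Let $c_0$ be the least deficit of a graph $F$ with $f_k(F)\ne0$. If $|\Gamma|=N$, only vertices with $\deg v\le D_N$ contribute to~\eqref{eq:rec}, and for these
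\[
\dfc(\Gamma-v)=\dfc(\Gamma)-(D_N-\deg v)\le\dfc(\Gamma).
\]
By induction on $n$, the function $f_n$ vanishes on all graphs of deficit less than $c_0$. Let $g_{N,n}$ be the function on $N$-vertex graphs that equals $f_n$ on graphs of deficit $c_0$ and is zero elsewhere. Then $g_{0,n}$ is constant in $n$, and~\eqref{eq:rec} gives
\[
g_{N,n}=g_{N,n-1}+q_n(D_N)\,Ug_{N-1,n-1},\qquad N\ge1 .
\]

We transfer this recurrence to a single space. Define functions $y_N(n)$ on $k$-vertex graphs as follows. Put $y_N(k)=U^{k-N}g_{N,k}$ for $N\le k$ and $y_N(k)=0$ for $N>k$. Let $y_0(n)$ be constant in $n$, and put
\[
y_N(n)=y_N(n-1)+q_n(D_N)\,y_{N-1}(n-1),\qquad N\ge1.
\]
All these functions are supported on graphs of deficit $c_0$. Induction on $n$ shows that
\[
y_N(n)=U^{k-N}g_{N,n}\quad(N\le k),\qquad\qquad g_{N,n}=U^{N-k}y_N(n)\quad(N\ge k).
\]
As $U$ is injective, some $y_N(k)$ is nonzero at some graph. Evaluate all the $y_N(n)$ at that graph. For each $N\ge1$ we have $q_n(D_N)>0$ infinitely often, so Lemma~\ref{lem:seq} applies. Thus, for every large $N$, the sequence $y_N(n)$ does not tend to $0$.

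Fix such an $N$ for which Lemma~\ref{lem:extend} also holds. The map that sends $g$ to the restriction of $U^{N-k}g$ to rare graphs is an injective linear map on a finite-dimensional space containing every $y_N(n)$. So there is a rare $\Gamma$ for which $g_{N,n}(\Gamma)$, and hence $f_n(\Gamma)$, does not tend to $0$. By monotone convergence under each $\P_S$, we have $f_n(\Gamma)\to\E_\mu[\emb(\Gamma,G)]$.
\end{proof}

\subsection{Constructing the rare graphs}\label{sec:rare}

We begin with two sufficient conditions for rarity. Part (b) extends the count of double cycles in \cite{BCL}.

\begin{lemma}\label{lem:rare}
\begin{enumerate}[(a)]
\item For a sparse rule and a fixed $c_0\ge0$, every sufficiently large graph with $c_0$ non-edges is rare.
\item Suppose that $M_n\le D<\infty$ for $n>k$. If $\Gamma$ has minimum degree at least $2$, and each of its components has a vertex of degree at least $3$, then $\Gamma$ is rare.
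\end{enumerate}
\end{lemma}

\begin{proof}
Let $N=|\Gamma|$. An injection of $V(\Gamma)$ into $\N$ is given by an ordering of $V(\Gamma)$ and by its values $t_1<\dots<t_N$. Let $d_i$ be the number of neighbors of the $i$th vertex that precede it. The injection is an embedding with probability at most $\prod_{i:\,t_i>k}q_{t_i}(d_i)$.

(a) Take $d$ and $\epsilon$ from~\eqref{eq:sparse}, and put $h=k+c_0+d$. For $i>h$ we have $t_i>k$ and $d_i\ge d$. Summing first over $t_{h+1},\dots,t_N$, with $t=t_h$ fixed, gives
\[
\E_S[\emb(\Gamma,G)]\le N!\sum_{t\ge h}t^{h-1}\Bigl(\sum_{n>t}q_n(d)\Bigr)^{N-h}.
\]
The inner sum is $O(t^{-\epsilon})$, so the bound is finite once $\epsilon(N-h)>h$.

(b) The number of edges meeting a nonempty vertex set $A$ is
\[
\frac12\Bigl(\sum_{v\in A}\deg v+e(A,A^c)\Bigr).
\]
This exceeds $|A|$, because either an edge leaves $A$ or $A$ contains a vertex of degree at least $3$. So the last $s$ of the $d_i$ have sum at least $s+1\ge s(1+1/N)$, for each $1\le s\le N$. Summation by parts gives $\prod_it_i^{-d_i}\le\prod_it_i^{-1-1/N}$. The probability of the embedding is at most $\max(2D,k)^{e(\Gamma)}\prod_it_i^{-d_i}$, which is therefore summable.
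\end{proof}

When $D<\infty$, we first create vertices of high degree without causing cancellation.

\begin{lemma}\label{lem:hub}
Let $D<\infty$, $k\ge D$ and $K=Dk+D+2$. For every nonzero function $g$ on $k$-vertex graphs, the support of $U^{K-k}g$ contains a graph in which some $D$ vertices have more than $D$ common neighbors.
\end{lemma}

\begin{proof}
Let $k_1=Dk+1$ and $g_1=U^{k_1-k}g\ne0$. A graph in the support of $g_1$ has degree sum at least $2D(k_1-k)>2(D-1)k_1$. It therefore has at least $D$ vertices of degree at least $D$.

Let $\Phi(F)$ be the sum of the $D$ largest degrees of $F$. If these degrees are all at least $D$, then adding a vertex of degree $D$ raises $\Phi$ by at most $D$. Choose $F_0$ in the support of $g_1$ with $\Phi(F_0)$ maximal, and let $X$ be a set of $D$ vertices attaining this sum. Then
\begin{equation}\label{eq:Phi}
\Phi\le\Phi(F_0)+Di\quad\text{on the support of }U^ig_1 .
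\end{equation}
Let $F_i$ be $F_0$ with $i$ new vertices, each having neighborhood $X$. Let $i\ge1$, and let $w$ have degree $D$ in $F_i$. Then $w\notin X$. Unless the neighborhood of $w$ is exactly $X$, we have $\Phi(F_i-w)>\Phi(F_0)+D(i-1)$, and so $U^{i-1}g_1(F_i-w)=0$ by~\eqref{eq:Phi}. If its neighborhood is $X$, then $F_i-w$ is isomorphic to $F_{i-1}$. Hence $U^ig_1(F_i)$ is a positive multiple of $U^{i-1}g_1(F_{i-1})$, and $F_{D+1}$ is the required graph.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:extend}]
If $D=\infty$, then $U^{N-k}g$ is nonzero and is supported on graphs with $c_0$ non-edges. These are rare for large $N$ by Lemma~\ref{lem:rare}(a).

Let $2\le D<\infty$, and put $h=U^{K-k}g$, with $K$ as in Lemma~\ref{lem:hub}. Consider pairs $(F,H)$, where $F$ is in the support of $h$ and $H$ is an ordered set of $D-1$ vertices of $F$, called \emph{hubs}. Choose a pair that minimizes the number of vertices outside $H$ that are not adjacent to all hubs, and call this number $\beta$. By Lemma~\ref{lem:hub},
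\begin{equation}\label{eq:many}
K-(D-1)-\beta>D .
\end{equation}

Encode the subsets of $H$ by the integers $0,\dots,2^{D-1}-1$, with $0$ standing for $H$ itself. Let $\Lambda$ be a graph weighted by these integers. Define $\Lambda^+$ by adding the hubs, with the edges among them that they have in $F$, and joining each vertex of $\Lambda$ to the hubs encoded by its weight. For $|\Lambda|=K-D+1$, put $h'(\Lambda)=h(\Lambda^+)$ if $\Lambda$ has exactly $\beta$ nonzero weights, and $h'(\Lambda)=0$ otherwise. Then $h'\ne0$.

Let $U_1$ be the operator on functions of weighted graphs that sums over the deletions of a vertex of degree $1$ and weight $0$. We claim that if $\Lambda$ has $K-D+1+r$ vertices and exactly $\beta$ nonzero weights, then
\begin{equation}\label{eq:link}
(U^rh)(\Lambda^+)=(U_1^rh')(\Lambda).
\end{equation}
The left side is a sum over sequences of $r$ deletions, each removing a vertex whose current degree is $D$. By~\eqref{eq:many}, the hubs have more than $D$ common neighbors at every stage, so no hub is ever deleted. If a vertex of nonzero weight is deleted, then the final graph has fewer than $\beta$ such vertices, and $h$ vanishes on it by the choice of $\beta$. Finally, a vertex of weight $0$ has degree $D$ exactly when it has one neighbor outside $H$. This proves~\eqref{eq:link}.

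Regard $h'$ as a signed measure on labeled weighted graphs, and let $\nu\ne0$ be the corresponding signed weighted seed. As in~\eqref{eq:Ulaw}, $U_1^rh'$ is a positive multiple of the signed law obtained from $\nu$ by $r$ steps of the rule $M_n=1$ followed by a uniform relabeling. That rule satisfies (ii). By Proposition~\ref{prop:forest}, its functional $\|\cdot\|_*$ is a norm on the finite-dimensional space of signed seeds with $K-D+1$ vertices and weights below $2^{D-1}$. So there is $\kappa>0$, depending only on $k$ and $D$, such that the signed law after $r$ steps has norm at least $\kappa\|\nu\|$ for every $r$.

Call a weighted graph \emph{good} if it has no isolated vertex and all its vertices of nonzero weight have degree at least $3$. Under the rule $M_n=1$, the graph is good as soon as every seed vertex has three children. Each vertex almost surely has infinitely many children. So for $r\ge r_0(k,D)$ the graph fails to be good with probability at most $\kappa/2$, whatever the seed. The graphs that are not good then account for at most $\kappa\|\nu\|/2$ of the norm. Hence $U_1^rh'(\Lambda)\ne0$ for some good $\Lambda$, which necessarily has exactly $\beta$ nonzero weights.

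By~\eqref{eq:link}, $U^{K+r-k}g(\Lambda^+)\ne0$. In $\Lambda^+$, the hubs and the vertices of nonzero weight have degree at least $3$. Every other vertex has degree at least $D\ge2$ and is adjacent to a hub. So $\Lambda^+$ is rare by Lemma~\ref{lem:rare}(b). This holds whenever $N=K+r\ge K+r_0(k,D)$, a bound that does not depend on $g$.
\end{proof}

\section{Discussion}\label{sec:discussion}

We end by relating the proof to the one for trees and by recording some questions.

\subsection{Comparison to \cite{BEMR}}\label{sec:comparison}

Two ideas are taken from that paper. One is to look at the sizes of the pieces cut out by a few edges, which evolve as P\'olya urns; cell systems are a variant of their decorated embeddings. The other, which they share with \cite{CDKM}, is to work with a minimal structure on which the seeds differ.

\medskip

They construct martingales and prove that these are bounded in $L^2$. Fact~\ref{fact:exch} lets us work in the infinite graph, where a first moment is enough. It also lets us use test functions that vanish on small masses. This is what reaches the boundary of condition (ii): when $\Pi_n$ is of order $\log n$, the sum $\sum_i\E[Y_i^\ell]$ diverges for every $\ell$, so sums of powers of masses are not integrable. The price is that our proof gives no useful numerical lower bound on $\delta$.

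\medskip

For bounded $M_n$, the argument for graphs uses the result for trees, but it needs more than the distinguishability of two trees. The function $h'$ in Section~\ref{sec:rare} is a signed combination of weighted graphs, which may be disconnected and may contain cycles. This is why Proposition~\ref{prop:forest} is stated as linear independence.

\subsection{Open problems}\label{sec:open}

\begin{enumerate}
\item Does Theorem~\ref{thm:main} hold if~\eqref{eq:sparse} is weakened to $\sum_n\E[(M_n/n)^d]<\infty$ for some $d$? This would cover i.i.d.\ numbers of edges with only a finite mean.
\item What happens for independent edges with $p_n=p+c/\sqrt n$? Does the answer depend on $c$?
\item The rule $M_n=\lfloor n/2\rfloor$ reveals the number of edges of a seed of known size. Does it retain any other information?
\item For a fixed number $m\ge2$ of edges per vertex, how small can $\delta(S,T)$ be when $S$ and $T$ are non-isomorphic graphs on $k$ vertices?
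\end{enumerate}

\appendix

\section{Facts about signed seeds}\label{app:facts}

Fact~\ref{fact:exch} is an instance of the usual reverse martingale argument for exchangeable $\sigma$-fields. The swaps that accompany it in Theorem~\ref{thm:dense}(b) and Proposition~\ref{prop:forget} follow the pattern of the zero--one law of \cite{HS}.

\begin{proof}[Proof of Fact~\ref{fact:exch}]
The isomorphism class of $G_n$ is $\cE_n$-measurable. Conversely, the edges added after time $n$ are independent of $G_n$, and their law is invariant under permutations of $[n]$. So for $A\in\cE_n$, the probability $\P_S(A\mid G_n)$ is a function of the isomorphism class of $G_n$, and this function does not depend on $S$. It follows that $\|\mu_n\|$ is the norm of $\P_\mu$ on $\cE_n$.

Assume that $\mu\ne0$. Let $\overline\P$ be the average of the measures $\P_S$ over the support of $\mu$, and let $\zeta=d\P_\mu/d\overline\P$, which is bounded. Then $\|\mu_n\|=\overline\E\,|\overline\E[\zeta\mid\cE_n]|$. By reverse martingale convergence this tends to $\overline\E\,|\overline\E[\zeta\mid\cE]|$, the norm of $\P_\mu$ on $\cE$.
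\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:finite}]
Let $S$ have the most edges among the graphs in the support of $\mu$. It embeds in no other graph of the support, so $f_k(S)=\mu(S)\,\emb(S,S)\ne0$. Now let $F$ have the fewest vertices among graphs with $f_k(F)\ne0$. By~\eqref{eq:rec} and induction, $f_n$ vanishes on all graphs with fewer vertices than $F$, and $f_n(F)=f_k(F)$. Hence $\mu_n\ne0$.
\end{proof}

\section{Sign changes of sequences}\label{app:seq}

The following argument is a discrete form of Rolle's theorem, of the kind familiar from total positivity \citep{Kar}. Zeros are ignored when sign changes are counted.

\begin{proof}[Proof of Lemma~\ref{lem:seq}]
Let $N_1\le k$ be the least index with $x_{N_1}(k)\ne0$. Then $x_N$ is identically zero for $N<N_1$, and $x_{N_1}$ is a nonzero constant.

We claim that for every $N\ge N_1$ the sequence $x_N$ is eventually nonzero and of constant sign. Suppose that this holds for $x_{N-1}$. Then the increments of $x_N$ are eventually all nonnegative or all nonpositive, and infinitely many are nonzero. So $x_N$ is eventually monotone and is not eventually constant, which gives the claim for $x_N$. In particular, the number $\sigma_N$ of sign changes of $x_N$ is finite.

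Let $N>k$, so that $x_N(k)=0$. Choose times $k<n_0<\dots<n_{\sigma_N}$ at which $x_N$ takes nonzero values of alternating signs. Between $k$ and $n_0$ there is an increment with the sign of $x_N(n_0)$. Between $n_{i-1}$ and $n_i$ there is one with the sign of $x_N(n_i)$. So the increments change sign at least $\sigma_N$ times. If $x_N(n)\to0$, there is also an increment after $n_{\sigma_N}$ with sign opposite to $x_N(n_{\sigma_N})$, and they change sign at least $\sigma_N+1$ times.

On the other hand, the increments are $r_{N,n}x_{N-1}(n-1)$, so they change sign at most $\sigma_{N-1}$ times. Thus $\sigma_N\le\sigma_{N-1}$ for $N>k$, with strict inequality whenever $x_N(n)\to0$. This can happen for at most $\sigma_k$ values of $N>k$.
\end{proof}

\end{document}
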